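# A short proof of sure screening for forward regression with multivariate responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bizuayehu, Li and Xu (2022) showed that unified forward regression finds every relevant predictor of a high-dimensional multivariate linear model with probability tending to one. We give a short, self-contained proof. The normal equations show that, as long as a relevant predictor is missing, each step lowers the residual sum of squares by a fixed amount. No matrix is inverted, and no union bound over submodels is taken. The argument gives a finite sample bound that does not involve the number of responses and that implies the original theorem with its stated constants.

**Keywords:** forward regression; multivariate regression; normal equations; sure screening

## 1. Introduction

Genomic and imaging studies often relate several outcomes to a pool of predictors far larger than the sample. A common first step is to cut the pool down to a short list. Following Fan and Lv (2008), a method for doing so has the sure screening property if the list contains every relevant predictor with probability tending to one.

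For one response, Wang (2009) proved this property for forward regression. With $p_0$ relevant predictors whose coefficients have size at least $b$, his bound on the number of steps has order $p_0^2/b^4$. Cheng et al. (2018) lowered it to $p_0/b^2$. Other analyses of greedy selection include Ing and Lai (2011), Jalali et al. (2011), Zhang (2011) and Somani et al. (2018). Recently, Zhu (2026) obtained the order $1/b^2$ for a related rule in continuous-time regression. That is the most direct earlier screening argument we know.

For several responses, Kolar and Xing (2010) studied forward selection by the total residual sum of squares under a Gaussian design. Bizuayehu et al. (2022), henceforth BLX, call this procedure unified forward regression (UFR). Their main result, Theorem 4.1, establishes its sure screening property by Wang's method.

In this paper we derive that theorem from one inequality for the least squares residual. Section 2 fixes the setting. Section 3 states the result and compares the proof with earlier ones. Section 4 comments on the marginal screening method of BLX, which plays no part in the main theorem. Section 5 concludes, and the proofs are in the Appendix.

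## 2. Notation and assumptions

We observe $n$ independent copies of $(\mathbf x,\mathbf y)\in\mathbb R^p\times\mathbb R^q$, where $p>n$ and
$$\mathbf y=B^\top\mathbf x+\boldsymbol\varepsilon .$$
The vectors $\mathbf x$ and $\boldsymbol\varepsilon$ are independent and centred, and $\Sigma=(\sigma_{kl})=\operatorname{cov}(\mathbf x)$ has unit diagonal. In matrix form, $Y=XB+\mathcal E$. The dimensions and distributions may depend on $n$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathbf x_{(k)}$ for column $k$ of $X$. For a $p\times q$ matrix $C$, its row $k$ is $C_k$ and its rows indexed by $T$ form $C_T$. The true model is $S=\{k:B_k\ne0\}$, and $p_0=|S|$.

The proof uses three conditions, with positive numbers $\lambda,V,b,a,L$.

**Assumption 2.1:** $\lambda_{\min}(\Sigma)\ge\lambda$ and $\mathrm E\|\mathbf y\|^2\le qV$.

**Assumption 2.2:** $\|B_k\|\ge b\sqrt q$ for every $k\in S$.

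**Assumption 2.3:** $\mathrm Ee^{ax_k^2}\le L$ and $\mathrm Ee^{a\varepsilon_j^2}\le L$ for all $k$ and $j$.

Assumption 2.2 is the row condition of Kolar and Xing (2010). Assumption 2.3 restricts only marginal distributions. All three follow from the hypotheses of BLX, as verified in Appendix A.3.

## 3. Unified forward regression

For $M\subset\{1,\dots,p\}$, let
$$\mathrm{RSS}(M)=\min\{\|Y-XC\|^2: C_k=0\text{ for all }k\notin M\}.$$
This is the trace criterion of BLX. UFR starts from $S^{(0)}=\emptyset$. For $\ell<n$, it forms $S^{(\ell+1)}$ by adding an index $k\notin S^{(\ell)}$ that minimizes $\mathrm{RSS}(S^{(\ell)}\cup\{k\})$, with any rule for ties.

### 3.1. Sure screening property

**Theorem 3.1:** *Under Assumptions 2.1–2.3, every integer $m$ with $\max(p_0,b^{-2})\le m\le n$ satisfies*
$$\mathrm P\big(S\not\subset S^{(m)}\big)\le\frac{8V}{\lambda^2b^2m}+4p^2e^{-cn/m^2},\qquad c=\frac{a^2\lambda^2}{256L}.\tag{1}$$

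Assumptions 3.1–3.3 and 4.1–4.3 of BLX are, in order, the following. All constants are positive and independent of $n$.

- (a) The eigenvalues of $\Sigma$ and of $\operatorname{cov}(\mathbf y)^{-1}$ lie in $(2\tau_{\min},\tau_{\max}/2)$.
- (b) The columns of $B=(\beta_{kj})$ have norm at most $C_B$, and $|\beta_{kj}|\ge\nu_Bn^{-\xi_{\min}}$ for $k\in S$ and all $j$.
- (c) For some $\eta<1/4$, $\log(pq)\le\eta n$ and $\mathrm Ee^{\eta x_k^2}\le K$ for all $k$.
- (d) $\mathbf x$ is elliptically contoured and $\boldsymbol\varepsilon$ is normal.
- (e) $\log p\le\nu n^\xi$, $p_0\le\nu n^{\xi_0}$ and $\xi+6\xi_0+12\xi_{\min}<1$.
- (f) A nonzero row of $B$ has no zero entry.

**Corollary 3.2 (Theorem 4.1 of BLX):** *Suppose (a)–(f) hold. Put $\mathcal K=2\tau_{\max}\nu C_B^2\tau_{\min}^{-2}\nu_B^{-4}$ and $m=\lfloor\mathcal K\nu n^{2\xi_0+4\xi_{\min}}\rfloor$. Then $\mathrm P(S\subset S^{(m)})\to1$.*

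The corollary allows $q$ to grow with $n$ and needs no rescaling of the responses.

Bound (1) also gives a smaller step count. Keep $\lambda,V,a,L$ fixed, and let $b=\nu_Bn^{-\xi_{\min}}$ and $\log p\le\nu n^\xi$. Since $\lambda qp_0b^2\le\operatorname{tr}(B^\top\Sigma B)\le qV$, we have $p_0=O(n^{2\xi_{\min}})$. Hence $\lceil n^{2\xi_{\min}}\log n\rceil$ steps suffice whenever $\xi+4\xi_{\min}<1$.

### 3.2. Comparison with earlier proofs

Let $\widehat B$ be the least squares fit on the current model $M$. Our proof rests on the identity
$$X^\top(Y-X\widehat B)=X^\top X(B-\widehat B)+X^\top\mathcal E,\tag{2}$$
read on the rows in $S\cup M$. The right side is large because $B-\widehat B$ contains every missed row of $B$. The left side vanishes on $M$, so its whole norm is carried by the missed predictors. One of them must therefore reduce the residual sum of squares appreciably.

BLX, following Wang (2009), expand the gain of a step in projection matrices and split it into signal and noise. They treat the signal with a two-sided sparse eigenvalue lemma, and the noise with a maximum of chi-square variables over all small submodels. They then count the steps between successive discoveries. Cheng et al. (2018) sharpen the signal bound within the same scheme. Here a single triangle inequality, (A2), replaces the signal and noise analyses, and the steps are counted once.

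Zhu (2026) already uses only entrywise estimation errors and counts the steps once. That argument has three stages:

1. A Schur complement bounds the population partial covariances from below (equation (11) there).
2. A perturbation result for expressions containing an inverse sample correlation matrix compares sample and population scores (Proposition 3).
3. The selected scores are converted into gains in population explained variance (Theorem 4).

Keeping the rows in $M$ in (2), rather than eliminating them, removes the Schur complement, the inverse and the perturbation result. It also gives the gain directly in the sample criterion that UFR minimizes.

Several ingredients come from earlier work. Playing the gains against the total sum of squares is the idea of Wang's proof. That every step makes progress until $S$ is covered appears in Somani et al. (2018) and Zhu (2026). Inequality (A2) is a gradient form of the usual restricted strong convexity argument. It is close to the stopping error bound that Jalali et al. (2011) obtain from loss values for a forward–backward algorithm. The cancellation of the number of missed predictors occurs there and in Cheng et al. (2018). Lemma A.1 is the standard Bernstein–Chernoff argument with one use of convexity added. Our contribution is the short route through these ideas.

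## 4. Multiple correlation coefficient

BLX also screen by the multiple correlation $\rho_k$ between $x_k$ and $\mathbf y$. Its square is estimated by $\widehat\rho_k^2=\|H\mathbf x_{(k)}\|^2/n$, where $H$ projects onto the column space of $Y$. Their Theorem 3.1 asserts, under (a)–(c), that $\{k:\widehat\rho_k^2\ge\tau\}$ covers $S$ with probability tending to one if $\rho_k^2\ge\tau$ on $S$.

With $\tau$ a constant, as in their proof, this assertion needs a margin. Take $q=1$, $p=n^2$, $\mathbf x\sim N(0,I_p)$, $\varepsilon\sim N(0,1)$, $y=x_1+\varepsilon$ and $\tau=\rho_1^2=1/2$. By the delta method, $\sqrt n(\widehat\rho_1^2-1/2)$ has a centred normal limit with variance $\operatorname{var}(x_1y-y^2/4)>0$. The coverage probability therefore tends to $1/2$.

The following version adds a margin and a tail condition. For $k\in S$, let $u_k$ be a linear combination of the responses with unit variance and $\mathrm E(u_kx_k)=\rho_k$.

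**Proposition 4.1:** *Suppose $\mathrm Ee^{ax_k^2}\le L$ and $\mathrm Ee^{au_k^2}\le L$ for $k\in S$, and let $0<r\le1$. With probability at least $1-4p_0e^{-na^2r^2/(4L)}$, we have $\widehat\rho_k^2\ge\rho_k^2-3r$ for all $k\in S$. On this event, every threshold $\tau\le\min_{k\in S}\rho_k^2-3r$ retains $S$.*

## 5. Conclusion

The sure screening property of UFR follows from the normal equations and a tail bound for sample means. Ellipticity, an upper bound on the eigenvalues of $\Sigma$ and the all-or-nothing structure of $B$ are not needed, and normality of the errors enters only through their tails. When $p_0$ is much smaller than $b^{-2}$, longer arguments give step counts of order $p_0$ for related single-response rules (Zhang, 2011; Zhu, 2026). The theorem of BLX does not require that refinement, and we have not pursued it.

## Appendix

### A.1 A lemma on sample means

**Lemma A.1:** *Let $\bar{\mathbf z}$ be the mean of $n$ independent copies of $\mathbf z\in\mathbb R^d$, where $\mathrm Ee^{a|z_j|}\le L$ for each $j$. For $0<r\le2L/a$,*
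$$\mathrm P\big(\|\bar{\mathbf z}-\mathrm E\mathbf z\|>r\sqrt d\,\big)\le2e^{-na^2r^2/(4L)}.$$

**Proof:** For $|t|\le a$, the exponential series gives $e^{tz_j}\le1+tz_j+(t/a)^2e^{a|z_j|}$. Thus $\mathrm Ee^{t(z_j-\mathrm Ez_j)}\le e^{Lt^2/a^2}$, and by independence of the copies,
$$\mathrm E\cosh\{nt(\bar z_j-\mathrm Ez_j)\}\le e^{nLt^2/a^2}.$$
The function $s\mapsto\cosh(nt\sqrt s)$ is convex on $[0,\infty)$, being a power series with nonnegative coefficients. Averaging over $j$ therefore gives the same bound for $\mathrm E\cosh(nt\|\bar{\mathbf z}-\mathrm E\mathbf z\|/\sqrt d)$. For $0<t\le a$, Markov's inequality bounds the stated probability by $2e^{-ntr+nLt^2/a^2}$. Take $t=a^2r/(2L)$. ∎

### A.2 Proof of Theorem 3.1

Put $\widehat\Sigma=X^\top X/n$, $W=X^\top\mathcal E/n$ and $r=\lambda/(8m)$. Let $\Omega$ be the event that
$$|\widehat\sigma_{kl}-\sigma_{kl}|\le r\quad\text{and}\quad\|W_k\|\le r\sqrt q\qquad\text{for all }k,l.$$
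By $|uv|\le(u^2+v^2)/2$ and the Cauchy–Schwarz inequality, each product $z=x_kx_l$ or $z=x_k\varepsilon_j$ has $\mathrm Ee^{a|z|}\le L$. Also $\mathrm E(x_k\varepsilon_j)=0$. Since $\mathrm Ex_1^2=1$, we have $\lambda\le1$ and $L\ge a$, so $r\le1\le L/a$. Lemma A.1, applied to the $p^2$ entries of $\widehat\Sigma$ and the $p$ rows of $W$, gives
$$\mathrm P(\Omega^c)\le4p^2e^{-cn/m^2}.\tag{A1}$$
Now suppose that $\Omega$ occurs and $S\not\subset S^{(m)}$.

*Step 1: A missed predictor is correlated with the residual.* Fix $\ell<m$ and set
$$M=S^{(\ell)},\qquad A=S\setminus M\ne\emptyset,\qquad T=S\cup M.$$
Then $|T|\le2m$. Let $\widehat B$ attain $\mathrm{RSS}(M)$, and write
$$R=Y-X\widehat B,\qquad D=B-\widehat B,\qquad G=X^\top R/n=\widehat\Sigma D+W.$$
The matrix $D$ vanishes outside $T$ and agrees with $B$ on $A$, so $\|D\|\ge b\sqrt{q|A|}$. From $\Omega$ and $m\ge b^{-2}$,
$$\|\widehat\Sigma_{TT}-\Sigma_{TT}\|\le2mr=\frac\lambda4,\qquad\|W_T\|\le r\sqrt{2mq}\le\frac{\lambda b\sqrt q}4\le\frac\lambda4\|D\|.$$
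The normal equations say that $G_M=0$, and the principal submatrix $\Sigma_{TT}$ has all eigenvalues at least $\lambda$. Hence
$$\|G_A\|=\|G_T\|=\|\widehat\Sigma_{TT}D_T+W_T\|\ge\Big(\lambda-\frac\lambda4-\frac\lambda4\Big)\|D\|\ge\frac{\lambda b}2\sqrt{q|A|}.\tag{A2}$$
So some $k\in A$ has $\|G_k\|^2\ge q\lambda^2b^2/4$.

*Step 2: Each step lowers the residual sum of squares.* UFR does at least as well as adding this $k$ with coefficient row $G_k/2$ and leaving the other rows of $\widehat B$ unchanged. Since $\mathbf x_{(k)}^\top R=nG_k$ and $\widehat\sigma_{kk}\le2$,
$$\mathrm{RSS}(S^{(\ell+1)})\le\big\|R-\tfrac12\mathbf x_{(k)}G_k\big\|^2=\|R\|^2-n\Big(1-\frac{\widehat\sigma_{kk}}4\Big)\|G_k\|^2\le\mathrm{RSS}(S^{(\ell)})-\frac{nq\lambda^2b^2}8.$$

Summing over $\ell=0,\dots,m-1$ gives $\|Y\|^2\ge mnq\lambda^2b^2/8$. As $\mathrm E\|Y\|^2\le nqV$, this event has probability at most $8V/(\lambda^2b^2m)$ by Markov's inequality. Adding (A1) proves (1). ∎

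### A.3 Proof of Corollary 3.2

By (a) and (b), Assumptions 2.1 and 2.2 hold with $\lambda=2\tau_{\min}$, $V=1/(2\tau_{\min})$ and $b=\nu_Bn^{-\xi_{\min}}$. By (d), each $\varepsilon_j$ is normal, and its variance is at most $\operatorname{var}(y_j)\le V$. Together with (c), this gives Assumption 2.3 with $a=\min\{\eta,1/(4V)\}$ and $L=\max(K,\sqrt2)$.

For the stated $m$, condition (e) yields
$$\frac{p_0}m\to0,\qquad mb^2\to\infty,\qquad\frac{m^2\log p}n=O\big(n^{\xi+4\xi_0+8\xi_{\min}-1}\big)\to0.$$
Thus Theorem 3.1 applies for large $n$, and both terms of (1) tend to zero. ∎

### A.4 Proof of Proposition 4.1

Fix $k\in S$ and let $\mathbf u\in\mathbb R^n$ hold the sample values of $u_k$. Apply Lemma A.1 to $u_kx_k$ and to $u_k^2$, noting that $r\le1\le L/a$. Outside an event of probability at most $4e^{-na^2r^2/(4L)}$, we have $\mathbf u^\top\mathbf x_{(k)}/n\ge\rho_k-r$ and $\|\mathbf u\|^2/n\le1+r$. Since $H\mathbf u=\mathbf u$ and $0\le\rho_k\le1$, expanding $\|H\mathbf x_{(k)}-\rho_k\mathbf u\|^2\ge0$ gives
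$$\widehat\rho_k^2\ge2\rho_k(\rho_k-r)-\rho_k^2(1+r)\ge\rho_k^2-3r.$$
A union bound over $k\in S$ finishes the proof. ∎
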